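# Weight Thresholds for Log-Det Edge Selection via the Edge Centrality Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge centrality matrix (ECM) of Chanekar and Cortés ranks the edges of a linear network by the derivative of a controllability metric. For the log-det of the Gramian, we determine how large a modification can be before this ranking fails in the worst case. We consider controllable networks with $n$ nodes, $m<n$ inputs, and $\rho(|A|)<1$, and allow modifications of either sign on any edge or self-loop. Let $\lambda$ be the smallest Gramian eigenvalue and $\kappa=\|(I-|A|)^{-1}\|$. With one input, the edge selected by ECM is nearly optimal for weights up to $\sqrt\lambda/\mathrm{poly}(n,\kappa)$, and this is tight up to the polynomial factor. With several inputs, the threshold drops to order $(n-m)\lambda/m$, and this is tight up to a constant over networks with $\kappa\le2$. Higher derivatives do not move the single-input threshold. When $n-1$ is a large prime, we construct a stem-bud network in which an edge of weight $4\sqrt\lambda$ raises the log-det by at least $n-1$, although its first $n-2$ derivatives vanish. Every edge that these derivatives detect gains only $O(n^22^{-\sqrt n})$. With one input and horizon $n$, one more derivative determines every single-edge gain exactly.

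## I. Introduction

When the actuators of a network cannot be moved, one can still make it easier to steer by changing its connections. There are quadratically many edges to choose from, so it is attractive to rank them once, by sensitivity, and modify the one ranked first. A sensitivity describes an infinitesimal change, whereas an actual design uses a finite weight. This paper asks for which weights such a ranking is reliable, and whether more derivatives can enlarge that range.

### Literature review

Chanekar and Cortés [1], building on [2], introduce the ECM and describe its sparsity pattern for stem-bud networks, whose Gramians are diagonal [3]. In their experiments, the best edge according to the log-det ECM performs as well as exhaustive search on all six stem-bud networks tested, with weights close to their stability bound. The work [4] applies ECM to power systems and assesses near-optimality numerically. Neither work proves an approximation ratio, and we are not aware of one elsewhere.

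The closest analysis of finite modifications is by Lindmark and Altafini [5]. They point out that differential analysis requires small weights, derive the transfer function of a single-edge change, and use it to study the $\mathcal H_2$ and $\mathcal H_\infty$ norms of positive networks. The accuracy of perturbative edge scores for eigenvalues of a graph is examined in [6], [7]. These results do not concern the Gramian determinant.

The smallest Gramian eigenvalue is exponentially small for broad classes of networks with few inputs [8], [9]. Its power in a weight threshold therefore matters far more than polynomial factors do.

### Statement of contributions

All results concern the log-det metric, under the assumptions of Section II.

Our first contribution is a pair of guarantees. The ECM edge achieves a fraction $1-\varepsilon$ of the best gain available from any modification of total absolute weight $w$, on any number of edges, provided that

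$$
w\le \frac{\varepsilon(n-m)\lambda}{24m\kappa^5},\qquad\text{or}\qquad m=1\ \text{ and }\ w\le\frac{\varepsilon\sqrt\lambda}{70\sqrt n\,\kappa^4}.
$$

The square root comes from an identity: with one input and horizon $n$, a modification that preserves controllability changes the ECM only by a similarity transformation.

Our second contribution is a closed form for every single-edge gain of a single-input stem-bud network at horizon $n$. For a fixed modification weight, and edge weights ranging over a fixed interval $[\alpha,\beta]\subset(0,1)$, it shows that the worst-case approximation ratio of ECM on this class has order exactly $1/n$.

Our third contribution shows that neither power of $\lambda$ can be improved. For $n-1$ a large prime, the single-input example defeats every score built from the first $n-2$ derivatives along an edge, if ties are broken unfavorably. At horizon $n$, we also obtain a version for all deterministic rules based on these derivatives, and show that $n-1$ derivatives suffice.

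### Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. Each of these four norms is at most the next. We set $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)$. The matrix $|A|$ is the entrywise absolute value of $A$, $\rho$ is the spectral radius, and $e_i$ is the $i$th unit vector. Logarithms are natural.

## II. Problem Statement

Consider the dynamics $x(t+1)=Ax(t)+Bu(t)$ with $n$ nodes and $1\le m<n$ inputs. The entry $a_{ji}$ is the weight of the edge $i\to j$. We assume that $(A,B)$ is controllable, that $\|B\|\le1$, and, as in [1, Section V], that $\rho(|A|)<1$. For a horizon $n\le T\le\infty$, let

$$
K=\begin{pmatrix}B&AB&\cdots&A^{T-1}B\end{pmatrix},\qquad \mathcal W=\mathcal W_A=KK^\top .
$$

When $T=\infty$, infinite matrices are read as bounded operators. Our bounds use the quantities

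$$
\lambda=\lambda_{\min}(\mathcal W),\qquad \mathcal X=(I-|A|)^{-1},\qquad \kappa=\|\mathcal X\|\ge1 .
$$

The *gain* of a modification $\Delta\in\mathbb R^{n\times n}$ is

$$
\delta(\Delta)=\log\det\mathcal W_{A+\Delta}-\log\det\mathcal W_A ,
$$

and we write $\delta_{ji}(s)=\delta(se_je_i^\top)$. The log-det ECM is the matrix $\Theta$ with entries $\Theta_{ji}=\frac12\delta_{ji}'(0)$. By [1, Corollary III.2],

$$
\Theta=\sum_{t=1}^{T-1}\sum_{r=0}^{t-1}(A^r)^\top\mathcal W^{-1}A^tB\,(A^{t-1-r}B)^\top. \tag{1}
$$

Let $\theta=\max_{i,j}|\Theta_{ji}|$.

Fix a weight $w>0$. A *candidate* is a modification $se_je_i^\top$ with $s=\pm w$, where $i=j$ is allowed. We compare three gains:

- $\delta_{EC}$ is the gain of a candidate that maximizes $s\Theta_{ji}$. Our statements about $\delta_{EC}$ hold for every such candidate.
- $\delta_{EX}$ is the largest gain of a candidate.
- $\delta_{OPT}$ is the largest gain over all $\Delta$ with $\|\Delta\|_1\le w$.

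Clearly $\delta_{EC}\le\delta_{EX}\le\delta_{OPT}$. We prove guarantees against $\delta_{OPT}$ and counterexamples against $\delta_{EX}$.

The ECM candidate maximizes $\langle\Theta,\Delta\rangle$ over $\|\Delta\|_1\le w$, with value $\theta w$. Since $(2-\varepsilon)/(2+\varepsilon)\ge1-\varepsilon$, for $\varepsilon\in(0,1)$ we have

$$
\max_{\|\Delta\|_1\le w}|\delta(\Delta)-2\langle\Theta,\Delta\rangle|\le\varepsilon\theta w
\quad\Longrightarrow\quad \delta_{EC}\ge(1-\varepsilon)\delta_{OPT}. \tag{2}
$$

To describe refinements of ECM, we define a *centrality of order $r$* as a rule that gives each candidate a score

$$
\Phi\big(s,\delta_{ji}'(0),\dots,\delta_{ji}^{(r)}(0)\big),
$$

where $\Phi$ is an arbitrary real function, the same for all edges. The ECM has order one. The degree-$r$ Taylor polynomial of the gain has order $r$.

## III. Performance Guarantees for ECM-Based Selection

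Here we establish the hypothesis of (2), first for any number of inputs and then, on a different scale, for one input.

Let $G(z)=(I-zA)^{-1}=\sum_{t\ge0}z^tA^t$. For $|z|\le1$, this series and all its partial sums are dominated entrywise by $\mathcal X$, so their norms are at most $\kappa$.

For a matrix function $F(z)=\sum_tF_tz^t$ holomorphic near the closed unit disk, write $[F]=(F_0\ \cdots\ F_{T-1})$. Parseval's identity gives $\|[F]\|_F\le\max_{|z|=1}\|F(z)\|_F$. In particular, $K=[GB]$ and

$$
n\lambda\le\operatorname{tr}\mathcal W\le m\kappa^2. \tag{3}
$$

If $\kappa\|\Delta\|_1<1$, then $G_\Delta(z)=(I-z(A+\Delta))^{-1}$ exists on the closed unit disk, so $A+\Delta$ is stable. If $\kappa\|\Delta\|_1\le1/6$, then on that disk

$$
\|G_\Delta\|\le\tfrac65\kappa,\qquad G_\Delta-G=zG\Delta G_\Delta=zG\Delta G+z^2G\Delta G\Delta G_\Delta. \tag{4}
$$

### A. Networks with Any Number of Inputs

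We first show that the ECM always has an entry of substantial size.

**Lemma III.1** *(Lower bound on the largest centrality).* One has

$$
\theta\ge\frac{n-m}{2m\kappa},\qquad (n-m)\sqrt\lambda\le\sqrt2\,m\kappa^2 .
$$

*Proof.* For $t<T$, let $\tau_t=\|\mathcal W^{-1/2}A^tB\|_F^2$. The matrix $\mathcal W^{-1/2}K$ has orthonormal rows, so $\sum_t\tau_t=n$ and $\tau_t\le m$. Differentiating $\log\det\mathcal W_{cA}$ at $c=1$ gives

$$
\langle\Theta,A\rangle=\sum_tt\tau_t=\sum_{r\ge1}\sum_{t\ge r}\tau_t\ge\sum_{r\ge1}\max\{n-rm,0\}\ge\frac{n(n-m)}{2m}.
$$

The last step is the trapezoid inequality for the convex function $r\mapsto\max\{n-rm,0\}$. Since $\langle\Theta,A\rangle\le\theta\|\mathcal X\|_1\le\theta n\kappa$, the first claim follows.

The Taylor coefficients of $G^2B$ are $(t+1)A^tB$. Hence $\sum_tt\tau_t\le\|[G^2B]\|_F^2/\lambda\le m\kappa^4/\lambda$. Together with the display, this gives the second claim. ∎

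**Theorem III.2** *(Guarantee for any number of inputs).* If $\|\Delta\|_1\le w\le\sqrt\lambda/(6\kappa^2)$, then

$$
|\delta(\Delta)-2\langle\Theta,\Delta\rangle|\le 12\kappa^4w^2/\lambda. \tag{5}
$$

Consequently, for $\varepsilon\in(0,1)$, we have $\delta_{EC}\ge(1-\varepsilon)\delta_{OPT}$ whenever $w\le\varepsilon(n-m)\lambda/(24m\kappa^5)$.

*Proof.* By (3), $\kappa w\le1/6$, so (4) applies. Set

$$
V=\mathcal W^{-1/2}K,\qquad Z=\mathcal W^{-1/2}[(G_\Delta-G)B].
$$

Then $\delta(\Delta)=\log\det\big((V+Z)(V+Z)^\top\big)$ and $\|Z\|_F\le\frac65\kappa^2w/\sqrt\lambda\le\frac15$. Lemma A.1 yields

$$
|\delta(\Delta)-2\operatorname{tr}(ZV^\top)|\le9\kappa^4w^2/\lambda .
$$

With $R=z^2G\Delta G\Delta G_\Delta B$, equation (4) gives

$$
\operatorname{tr}(ZV^\top)=\operatorname{tr}\big(\mathcal W^{-1}[zG\Delta GB]K^\top\big)+\operatorname{tr}\big(\mathcal W^{-1}[R]K^\top\big).
$$

The second term is the mean over $|z|=1$ of $\operatorname{tr}(\mathcal W^{-1}R(z)P(z)^*)$, where $P(z)=\sum_{t<T}z^tA^tB$. Since $\|R(z)\|_*\le\frac65\kappa^3w^2$ and $\|P(z)\|\le\kappa$, its modulus is at most $\frac65\kappa^4w^2/\lambda$. The first term is linear in $\Delta$ and all errors are quadratic, so it equals $\langle\Theta,\Delta\rangle$. This proves (5).

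Now suppose that $w\le\varepsilon(n-m)\lambda/(24m\kappa^5)$. The second claim of Lemma III.1 gives $w\le\sqrt\lambda/(6\kappa^2)$. The first claim shows that the right side of (5) is at most $\varepsilon\theta w$. The result follows from (2). ∎

### B. Networks with One Input

Let $B=b\in\mathbb R^n$, and define

$$
D(A)=\det\begin{pmatrix}b&Ab&\cdots&A^{n-1}b\end{pmatrix},\qquad \Gamma(A)=\nabla\log|D(A)|.
$$

For $T=n$ we have $\det\mathcal W=D(A)^2$, so $\Gamma$ is the ECM at horizon $n$.

It is classical that any two controllable single-input pairs of the same dimension are related by state feedback and a change of basis [10]. The next result uses this equivalence to follow the ECM through a finite modification.

**Proposition III.3** *(Transport of the ECM).* For every $\Delta$ there is a matrix $S$ with $Sb=b$ such that:

1. $\psi\,G_\Delta b=SGb$ as power series, where $\psi(z)=\det(I-z\Delta G(z))$;
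2. $D(A+\Delta)=\det(S)\,D(A)$;
3. if $S$ is invertible, then $\langle\Gamma(A+\Delta),E\rangle=\langle\Gamma(A),S^{-1}ES\rangle$ for all $E\in\mathbb R^{n\times n}$;
4. if $\Delta=se_je_i^\top$, then $\det S$ is a polynomial in $s$ of degree at most $n-1$.

*Proof.* Let $\chi(z)=\det(I-zA)$ and $N(z)=\operatorname{adj}(I-zA)b=\chi Gb$. The vector polynomial $N$ has degree at most $n-1$. Since $\chi(0)=1$, its $n\times n$ coefficient matrix is $(b\ \cdots\ A^{n-1}b)$ times a unit upper triangular matrix. That coefficient matrix therefore has determinant $D(A)\ne0$.

Define $\chi_\Delta$ and $N_\Delta$ in the same way for $A+\Delta$, and let $S$ be the unique matrix with $N_\Delta=SN$. This gives claim 2, and evaluation at $z=0$ gives $Sb=b$. Claim 1 follows from $\chi_\Delta=\psi\chi$.

For claim 3, subtract $(I-z(A+\Delta))SN=\chi_\Delta b$ from $S(I-zA)N=\chi b$ to obtain

$$
z\big((A+\Delta)S-SA\big)N=(\chi-\chi_\Delta)\,b .
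$$

The coefficients of $N$ span $\mathbb R^n$. Hence $(A+\Delta)S-SA=b\varphi^\top$ for some vector $\varphi$, and

$$
S^{-1}(A+\Delta+sE)S=A+sS^{-1}ES+b\varphi^\top .
$$

By Lemma A.2, the term $b\varphi^\top$ does not affect $D$. Using $Sb=b$, we get

$$
D(A+\Delta+sE)=\det(S)\,D(A+sS^{-1}ES).
$$

Taking the logarithmic derivative at $s=0$ proves claim 3.

In claim 4, every cofactor is affine in $s$, so $S=I+sM$ for a fixed matrix $M$. Since $Sb=b$, we have $Mb=0$. Thus $\operatorname{rank}M\le n-1$, which bounds the degree. ∎

We next bound $S-I$ and account for horizons longer than $n$.

**Lemma III.4** *(Splitting of the gain).* Let $m=1$. There is a matrix $H$, with entries of modulus at most $n\kappa$, such that the following hold whenever $\|\Delta\|_1\le w\le1/(6\kappa)$:

$$
\|S-I\|\le3\kappa^2w/\sqrt\lambda, \tag{6}
$$

$$
\delta(\Delta)=2\log\left|\frac{D(A+\Delta)}{D(A)}\right|+h(\Delta),\qquad |h(\Delta)-2\langle H,\Delta\rangle|\le12n\kappa^2w^2. \tag{7}
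$$

In particular, $|h(\Delta)|\le4n\kappa w$. Moreover, $h(\Delta)=0$ if $\psi\equiv1$.

*Proof.* Put $\mu=\kappa w\le1/6$. For $|z|\le1$, Weyl's inequality bounds the sum of the moduli of the eigenvalues $\nu_k$ of $z\Delta G$ by $\|\Delta G\|_*\le\mu$. In the expansions of $\psi^{\pm1}=\prod_k(1-\nu_k)^{\pm1}$, the terms of degree $r$ in the $\nu_k$ therefore have total modulus at most $\mu^r$. Hence

$$
|\psi^{\pm1}-1|\le\tfrac65\mu,\qquad |\psi^{-1}-1-z\operatorname{tr}(\Delta G)|\le\tfrac65\mu^2. \tag{8}
$$

By Proposition III.3,

$$
(S-I)Gb=(\psi-1)G_\Delta b+(G_\Delta-G)b .
$$

By (4) and (8), this vector has norm at most $3\kappa^2w$. Thus $\sqrt\lambda\,\|S-I\|\le\|(S-I)K\|_F\le3\kappa^2w$, which is (6).

Let $U$ and $U_1$ be the $T\times T$ upper triangular Toeplitz matrices with first rows $[\psi^{-1}]$ and $[z\operatorname{tr}(\Delta G)]$. Then $[G_\Delta b]=SKU$. With $V=\mathcal W^{-1/2}K$, this gives the equality in (7) for

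$$
h(\Delta)=\log\det(VUU^\top V^\top).
$$

If $\psi\equiv1$, then $U=I$ and $h(\Delta)=0$.

The norm of a Toeplitz matrix is at most the maximum modulus of its symbol on the unit circle. Therefore

$$
\|U_1\|\le\kappa\|\Delta\|_1,\qquad \|U-I\|\le\tfrac65\mu,\qquad \|U-I-U_1\|\le\tfrac65\mu^2 .
$$

Since $U_1$ is linear in $\Delta$, we can define $H$ by $\langle H,\Delta\rangle=\operatorname{tr}(VU_1V^\top)$. Its entries have modulus at most $n\kappa$. Lemma A.1 with $Z=V(U-I)$ now gives

$$
|h(\Delta)-2\langle H,\Delta\rangle|\le6n\big(\tfrac65\mu\big)^2+2n\cdot\tfrac65\mu^2\le12n\mu^2 .
$$

Finally, $|h(\Delta)|\le2n\mu+12n\mu^2\le4n\mu$. ∎

**Theorem III.5** *(Guarantee for one input).* Let $m=1$. If $\|\Delta\|_1\le w\le\sqrt\lambda/(9\sqrt n\,\kappa^2)$, then

$$
|\delta(\Delta)-2\langle\Theta,\Delta\rangle|\le70\sqrt n\,\kappa^4\,\theta\,w^2/\sqrt\lambda. \tag{9}
$$

Consequently, for $\varepsilon\in(0,1)$, we have $\delta_{EC}\ge(1-\varepsilon)\delta_{OPT}$ whenever $w\le\varepsilon\sqrt\lambda/(70\sqrt n\,\kappa^4)$.

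*Proof.* By (3), Lemma III.4 applies. Write $\Gamma=\Gamma(A)$. Equation (7) shows that $\Theta=\Gamma+H$. Lemma III.1 gives $n\le4\kappa\theta$, so

$$
\max_{i,j}|\Gamma_{ji}|\le\theta+n\kappa\le5\kappa^2\theta .
$$

For $\sigma\in[0,1]$, let $S_\sigma$ be the matrix that Proposition III.3 associates with $\sigma\Delta$. Put $\eta=3\sqrt n\,\kappa^2\sigma w/\sqrt\lambda\le1/3$. By (6), $\|S_\sigma-I\|\le\eta/\sqrt n$. Hence $S_\sigma$ is invertible and $\|S_\sigma^{-1}-I\|\le\frac32\eta/\sqrt n$. It follows that

$$
S_\sigma^{-1}e_je_i^\top S_\sigma=(e_j+u)(e_i+v)^\top,\qquad\|u\|_1\le\tfrac32\eta,\quad\|v\|_1\le\eta .
$$

Summing over the entries of $\Delta$ gives $\|S_\sigma^{-1}\Delta S_\sigma-\Delta\|_1\le(\frac52\eta+\frac32\eta^2)w\le3\eta w$. By claim 3 of Proposition III.3,

$$
\left|\frac{d}{d\sigma}\log|D(A+\sigma\Delta)|-\langle\Gamma,\Delta\rangle\right|\le5\kappa^2\theta\cdot3\eta w=\frac{45\sqrt n\,\kappa^4\theta w^2}{\sqrt\lambda}\,\sigma .
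$$

Integrating over $[0,1]$ and doubling, we find that the determinant term in (7) differs from $2\langle\Gamma,\Delta\rangle$ by at most $45\sqrt n\,\kappa^4\theta w^2/\sqrt\lambda$.

For the error in $h$, we use $n\le4\kappa\theta$, then $\sqrt{n\lambda}\le\kappa$ and $n\ge2$:

$$
12n\kappa^2w^2\le48\kappa^3\theta w^2\le24\sqrt n\,\kappa^4\theta w^2/\sqrt\lambda .
$$

Adding the two errors proves (9). The last claim follows from (2). ∎

## IV. Single-Edge Gains of Stem-Bud Networks

To test these guarantees we need networks whose gains can be computed at every weight. A stem-bud network consists of the edges $k\to k+1$, with weights $a_k>0$ for $1\le k<n$, and a closing edge $n\to y$, where $1\le y<n$. We place one input at node 1, so $b=e_1$. Define

$$
L=n-y+1,\qquad \Lambda=a_{yn}\prod_{k=y}^{n-1}a_k,\qquad \pi_k=\prod_{r<k}a_r .
$$

Thus $L$ is the length of the bud and $\Lambda$ is the product of its weights. Setting $a_{yn}=0$ gives a directed line.

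**Theorem IV.1** *(Exact single-edge gains).* Let $p_{ji}(s)=D(A+se_je_i^\top)/D(A)$, so that $\delta_{ji}=2\log|p_{ji}|$ when $T=n$. Then:

1. If $j=i+1$, then $p_{ji}(s)=(1+s/a_i)^{n-i}$.
2. If $j\le i$, or if $j\ge i+2$ and $i\ge y$, then $p_{ji}(s)=1$.
3. If $j\ge i+2$ and $i<y$, then, with $d=j-i-1$ and $g=\gcd(d,L)$,
$$
p_{ji}(s)=\Big(1-(-s\pi_i/\pi_j)^{L/g}\Lambda^{d/g}\Big)^{g}. \tag{10}
$$

*Proof.* Let $A'=A+se_je_i^\top$. If $j\le i+1$, then $A'$ is upper Hessenberg. Its controllability matrix is triangular, with determinant $\prod_k(a'_{k+1,k})^{n-k}$. This settles all cases with $j\le i+1$.

Suppose that $j\ge i+2$ and $i\ge y$. Let $C$ be $A'$ with the closing edge removed. The controllability matrix of $C$ is lower triangular with diagonal $\pi_1,\dots,\pi_n$, so $D(C)=D(A)$. For $t<i$, the vector $C^tb=\pi_{t+1}e_{t+1}$ is annihilated by $A'-C=a_{yn}e_ye_n^\top$. For $t\ge i$, the span of $b,\dots,C^tb$ contains $e_y$. Lemma A.2 gives $D(A')=D(C)$.

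Finally, suppose that $j\ge i+2$ and $i<y$. Let $C$ now be the restriction of $A$ to the invariant subspace spanned by $e_{i+1},\dots,e_n$, and put $x=s\pi_i/\pi_j$. The first $i$ columns of the controllability matrix are unchanged. The next one becomes

$$
\pi_{i+1}e_{i+1}+s\pi_ie_j=(I+xC^d)\,\pi_{i+1}e_{i+1}.
$$

The remaining columns are obtained from it by applying powers of $C$, which commute with $I+xC^d$. Hence $p_{ji}(s)=\det(I+xC^d)$. Apart from zeros, the eigenvalues of $C$ are the $L$ roots of $\zeta^L=\Lambda$. Their $d$th powers run through the roots of $\xi^{L/g}=\Lambda^{d/g}$, each $g$ times. This gives (10). ∎

When $\Lambda>0$, the first nonzero derivative of (10) has order $L/g$. It has order one precisely when $L$ divides $d$, in agreement with the sub-diagonals identified in [1, Theorem IV.2]. A high order of vanishing does not make the gain small, as the following family shows.

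For $0<\alpha<\beta\le1$ and $1\le d\le n-2$, let $\mathcal N(\alpha,\beta,d)$ be the stem-bud network with $y=2$ in which $a_2=\dots=a_{d+1}=\alpha$ and every other edge has weight $\beta$. Its bud has length $L=n-1$ and begins with $d$ weak edges. Also, $\Lambda=\pi_n=\alpha^d\beta^{L-d}$.

We call the absent edges $1\to j$ with $j\ge3$ *shortcuts*. The shortcut $1\to d+2$ bypasses all the weak edges. Since $\pi_{d+2}=\beta\alpha^d$, its gain at weight $w$ is governed by

$$
Q:=\Big(\frac{w}{\pi_{d+2}}\Big)^{L}\Lambda^d=\Big(\frac w\beta\Big)^{L}\Big(\frac\beta\alpha\Big)^{d(L-d)}. \tag{11}
$$

We first consider modification weights of constant size, as used in the experiments of [1].

**Corollary IV.2** *(Approximation ratio at a fixed weight).* Fix $w>0$ and $0<\alpha<\beta<1$, and let $T=n$. Over the $n$-node stem-bud networks with $b=e_1$ and all edge weights in $[\alpha,\beta]$, the infimum of $\delta_{EC}/\delta_{EX}$ lies between $c_1/n$ and $c_2/n$. The constants $c_1,c_2>0$ depend only on $w,\alpha,\beta$.

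*Proof.* By Theorem IV.1, the ECM is nonnegative and has two kinds of nonzero entries. The first kind is $\Theta_{i+1,i}=(n-i)/a_i$, so $\theta\ge n-1$. The second kind comes from (10) with $g=L$, in which case $p_{ji}(s)=(1+s\Theta_{ji}/L)^L$.

If ECM selects an entry of the first kind, then $n-i\ge\alpha(n-1)$ and $\delta_{EC}\ge2\alpha(n-1)\log(1+w)$. If it selects one of the second kind, then $L\le n-1\le\theta$ and $\delta_{EC}\ge2L\log(1+w)$. In both cases $\delta_{EC}\ge\alpha L\log(1+w)$. On the other hand,

$$
\delta_{EX}\le\max\{2n\log(1+w/\alpha),\ 2L\log(1+w\alpha^{-n})\}=O(Ln).
$$

This proves the lower bound.

For the upper bound, take $\mathcal N(\alpha,\beta,d)$ with $d=\lfloor L/2\rfloor$. It has no entry of the second kind, so $\delta_{EC}=O(n)$. By (11), $\log Q=\Omega(n^2)$. For large $n$ we have $Q^{1/g}\ge2$, and (10) gives

$$
|p_{d+2,1}(w)|\ge(Q^{1/g}-1)^g\ge2^{-L}Q .
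$$

Hence $\delta_{EX}=\Omega(n^2)$. ∎

## V. Limits on Derivative-Based Edge Selection

We now show that the powers of $\lambda$ in Theorems III.2 and III.5 are the best possible.

### A. Networks with Several Inputs

**Theorem V.1** *(Tightness for several inputs).* Let $m,\ell\ge2$, $n=1+(m-1)\ell$, and $n\le T\le\infty$. There is a nonnegative network with $m$ input nodes, $\kappa<2$, and $\lambda=4^{1-\ell}$ such that, for all $0<w\le\sqrt\lambda$,

$$
\delta_{EC}\le\frac{16(n-m)\lambda}{mw}\,\delta_{EX}.
$$

*Proof.* Take $m-1$ directed lines of $\ell$ nodes, with all weights $1/2$ and an input at the first node of each. Add one isolated node with its own input. Since $A$ is nilpotent and $\|A\|=1/2$, we have $\kappa<2$. The Gramian is diagonal, and its smallest entry $4^{1-\ell}$ occurs at the last node of each line.

In (1), each input contributes only to entries that correspond to existing edges. Adding $s$ to the $k$th edge of a line multiplies $\ell-k$ Gramian entries by $(1+2s)^2$. Thus ECM strengthens the first edge of a line, and

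$$
\delta_{EC}=2(\ell-1)\log(1+2w)\le4(\ell-1)w .
$$

An edge of weight $w$ from the isolated node to the last node $j$ of a line adds $w^2e_je_j^\top$ to the Gramian. Therefore $\delta_{EX}\ge\log(1+w^2/\lambda)\ge w^2/(2\lambda)$. The result follows from $\ell-1=(n-m)/(m-1)\le2(n-m)/m$. ∎

For $\kappa\le2$, Theorems III.2 and V.1 locate the threshold at $(n-m)\lambda/m$, up to a constant that depends only on the desired ratio. The example need not be disconnected. For fixed $w$, giving all absent edges a sufficiently small positive weight changes the ratio arbitrarily little, by continuity.

### B. Networks with One Input and Centralities of Higher Order

The good edge in Theorem V.1 is revealed by its second derivative. In the next result it remains hidden from the first $n-2$ derivatives.

**Theorem V.2** *(Tightness for one input, up to order $n-2$).* Let $n-1$ be a sufficiently large prime and $n\le T\le\infty$. For each of the following cases there is a single-input stem-bud network and a number $\bar\delta$ with the stated properties.

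1. The edge weights lie in $\{1/2,1\}$, $\kappa\le2n$, and for $w=4\sqrt\lambda$,
$$
\delta_{EX}\ge n-1,\qquad \bar\delta=O\big(n^22^{-\sqrt n}\big).
$$
2. For a fixed $\varepsilon\in(0,1/2)$, the edge weights take two values depending only on $\varepsilon$, $\kappa\le4$, and for $w=\lambda^{1/2-\varepsilon}$,
$$
\delta_{EX}\ge(n-1)^2,\qquad \bar\delta=O\big(n2^{-(1-2\varepsilon)n}\big).
$$
Here the implied constant and the required size of $n$ depend on $\varepsilon$.

In both cases, every candidate whose edge has a nonzero derivative of order at most $n-2$ gains at most $\bar\delta$. In particular, $\delta_{EC}\le\bar\delta$. Moreover, every centrality of order $n-2$ gives its highest score to some candidate that gains at most $\bar\delta$.

*Proof.* We use $\mathcal N(\alpha,\beta,d)$, with $L=n-1$ an odd prime. Its Gramian is diagonal, and the $k$th entry lies between $\pi_k^2$ and $\pi_k^2/(1-\Lambda^2)$. Since $\min_k\pi_k=\Lambda$,

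$$
\Lambda^2\le\lambda\le\Lambda^2/(1-\Lambda^2). \tag{12}
$$

Assume for now that $w\le\min\{\alpha,1/(6\kappa)\}$, and set $\bar\delta=nw(2/\alpha+4\kappa)$.

*Edges other than shortcuts.* By Theorem IV.1 and Lemma III.4, each of these gains at most

$$
2n\log(1+w/\alpha)+4n\kappa w\le\bar\delta .
$$

*Shortcuts.* Node 1 has no incoming edge, so $e_1^\top Ge_j=0$ and $\psi\equiv1$ for every shortcut $1\to j$. Since $L$ is an odd prime and $1\le j-2<L$, Lemma III.4 and (10) give, at every horizon,

$$
\delta_{j1}(s)=2\log\big|1+(s/\pi_j)^L\Lambda^{j-2}\big|. \tag{13}
$$

The first $L-1=n-2$ derivatives of this function vanish at zero. This proves the claim about edges with a nonzero derivative. Since $\theta>0$, it also proves $\delta_{EC}\le\bar\delta$.

A centrality of order $n-2$ gives the same score to all shortcuts of the same sign. If one of them has the highest score, then so does the shortcut $1\to3$ with that sign. Since $\pi_3=\alpha\beta$ and $\Lambda\le\beta^L$, the latter gains at most $2(w/\alpha)^L\le\bar\delta$. Hence some top-scoring candidate always gains at most $\bar\delta$.

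By (11) and (13), $\delta_{EX}\ge2\log(1+Q)$. It remains to choose the parameters.

*Case 1.* Take $\alpha=1/2$, $\beta=1$, and $d=\lfloor\sqrt L\rfloor$, so that $\Lambda=2^{-d}$. Every entry of $\mathcal X$ is at most $1/(1-\Lambda)\le2$, so $\kappa\le2n$. By (12),

$$
4\cdot2^{-d}\le w\le5\cdot2^{-d}.
$$

The upper bound gives the assumption on $w$ for large $n$, as well as the stated size of $\bar\delta$. The lower bound gives $Q^{1/L}=w\,2^{d-d^2/L}\ge2$. Thus $\delta_{EX}\ge2L\log2\ge L$.

*Case 2.* Let $k=\lceil4/\varepsilon^2\rceil$. Take $\beta=1/2$, $\alpha=2^{-1-k}$, and $d=\lfloor\varepsilon L\rfloor$, so that $\Lambda=2^{-L-kd}$. The matrix $AA^\top$ is diagonal with entries at most $1/2$. Hence $\|A\|\le1/\sqrt2$ and $\kappa\le4$. By (12),

$$
\Lambda^{1-2\varepsilon}\le w\le2\cdot2^{-(1-2\varepsilon)L}.
$$

The upper bound again gives the assumption on $w$ and the size of $\bar\delta$. For large $n$ we have $\varepsilon L/2\le d\le\varepsilon L$, so the lower bound gives

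$$
\log_2Q^{1/L}\ge-(1-2\varepsilon)(L+kd)+(1-\varepsilon)kd\ge\varepsilon kd-L\ge L .
$$

Thus $\delta_{EX}\ge2L^2\log2\ge L^2$. ∎

Case 1 matches Theorem III.5 up to a polynomial factor in $n$. Case 2 shows that the exponent $1/2$ remains optimal when $\kappa$ is bounded and the edge weights stay away from zero.

At horizon $n$, neither a tie-breaking rule nor a comparison of derivatives across different edges avoids the obstruction.

**Corollary V.3** *(Exact order required at horizon $n$).* Let $m=1$ and $T=n$.

1. There is a centrality of order $n-1$ whose top-scoring candidates attain $\delta_{EX}$ for every network and every $w$.
2. Take either network of Theorem V.2, with its weight $w$. Consider any deterministic rule that selects a candidate from $w$, $\mathcal W$, and the full table of derivatives $\delta_{ji}^{(r)}(0)$ with $r\le n-2$. Either the rule gains at most $\bar\delta$ on this network, or it gains exactly zero on the line obtained by deleting the closing edge, where $\delta_{EX}>0$.

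*Proof.* By Proposition III.3, $\delta_{ji}=2\log|p|$ for a polynomial $p$ of degree at most $n-1$ with $p(0)=1$. Near zero, $p=\exp(\delta_{ji}/2)$. The first $n-1$ derivatives of $\delta_{ji}$ therefore determine $p$, and the score $|p(s)|$ proves claim 1.

For claim 2, both networks have Gramian $\operatorname{diag}(\pi_1^2,\dots,\pi_n^2)$. By Theorem IV.1, their functions $\delta_{ji}$ coincide except on shortcuts. On a shortcut, the function is identically zero for the line and is given by (13) for the stem-bud network. The rule thus receives the same data in both cases and selects the same candidate. A shortcut gains zero on the line, and any other candidate gains at most $\bar\delta$ on the stem-bud network. Strengthening $1\to2$ has positive gain on the line. ∎

**Remark V.4** *(Scope of the lower bounds).* The good edge in each example has positive weight and is not a self-loop. The lower bounds therefore also hold for the smaller candidate set used in the experiments of [1]. They concern derivatives along individual edges, and do not cover mixed derivatives or algorithms that inspect $A$ directly.

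## VI. Numerical Examples

The effect appears at moderate sizes and with edge weights in the range used in [1]. Table I evaluates the formulas of Theorem IV.1 for $\mathcal N(0.6,0.9,d)$ with $T=n$. In every row, ECM selects the edge $2\to3$, so $\delta_{EC}=2(n-2)\log(1+w/0.6)$. The shortcut $1\to d+2$ has zero centrality and gains $2\log(1+Q)$.

| $n$ | $d$ | $w$ | Gain of ECM edge | Gain of shortcut |
|---|---|---|---|---|
| 12 | 5 | $1$ | 19.6 | 26.6 |
| 102 | 50 | $1$ | 196 | 2089 |
| 102 | 50 | $10^{-2}$ | 3.31 | 1159 |
| 102 | 50 | $10^{-4}$ | 0.0333 | 229 |

**Table I.** Log-det gains on two-level stem-bud networks, computed from the closed forms.

All off-diagonal entries of $\mathcal X$ are below one in these examples. Every listed weight thus satisfies the stability bound of [1, Theorem V.5] on every edge that is not a self-loop.

## VII. Conclusions

For the log-det metric and networks with $\rho(|A|)<1$, we have identified the weights up to which ECM-based selection has a worst-case guarantee. Up to polynomial factors in $n$ and $\kappa$, the threshold is $\sqrt\lambda$ with one input and $\lambda$ with several. When $n-1$ is a large prime, derivatives along single edges of order up to $n-2$ do not move the first threshold. With one input and horizon $n$, order $n-1$ removes it entirely.

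Two questions remain open. One is how far centralities of order two and higher can raise the threshold when there are several inputs. The other is what the corresponding thresholds are for the trace of the inverse Gramian and for its smallest eigenvalue.

## Appendix

**Lemma A.1** *(Second-order bound for the log-det).* If $VV^\top=I$ and $\|Z\|\le1/5$, then

$$
\big|\log\det\big((V+Z)(V+Z)^\top\big)-2\operatorname{tr}(ZV^\top)\big|\le6\|Z\|_F^2 .
$$

*Proof.* The product equals $I+E$, where $E=ZV^\top+VZ^\top+ZZ^\top$ is symmetric. We have $\|E\|<1/2$ and $\|E\|_F\le\frac{11}5\|Z\|_F$. Applying $|\log(1+x)-x|\le x^2$, valid for $|x|\le1/2$, to the eigenvalues of $E$ gives

$$
|\log\det(I+E)-\operatorname{tr}E|\le5\|Z\|_F^2 .
$$

The result follows from $\operatorname{tr}E=2\operatorname{tr}(ZV^\top)+\|Z\|_F^2$. ∎

**Lemma A.2** *(Invariance of the controllability determinant).* If $(C'-C)C^tb\in\operatorname{span}\{b,\dots,C^tb\}$ for all $t\ge0$, then $D(C')=D(C)$. In particular, $D(C+b\varphi^\top)=D(C)$ for every vector $\varphi$.

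*Proof.* Let $\mathcal V_t=\operatorname{span}\{b,\dots,C^{t-1}b\}$, with $\mathcal V_0=\{0\}$. The hypothesis implies $C'\mathcal V_t\subseteq\mathcal V_{t+1}$. From

$$
C'^{\,t+1}b-C^{t+1}b=C'\big(C'^{\,t}b-C^tb\big)+(C'-C)C^tb,
$$

induction gives $C'^{\,t}b-C^tb\in\mathcal V_t$. The two controllability matrices therefore differ by a unit upper triangular factor. ∎

## References

[1] P. V. Chanekar and J. Cortés, "Encoding impact of network modification on controllability via edge centrality matrix," arXiv:2107.09890, 2021.

[2] P. V. Chanekar, E. Nozari, and J. Cortés, "Network modification using a novel Gramian-based edge centrality," *IEEE Conference on Decision and Control*, 2019.

[3] S. Zhao and F. Pasqualetti, "Discrete-time dynamical networks with diagonal controllability Gramian," *IFAC World Congress*, 2017.

[4] M. Bahavarnia, M. Nadeem, and A. F. Taha, "Improving power systems controllability via edge centrality measures," arXiv:2505.10059, 2025.

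[5] G. Lindmark and C. Altafini, "Investigating the effect of edge modifications on networked control systems," arXiv:2007.13713, 2020.

[6] A. Milanese, J. Sun, and T. Nishikawa, "Approximating spectral impact of structural perturbations in large networks," arXiv:1001.1431, 2010.

[7] E. Young and M. A. Porter, "Dynamical importance and network perturbations," *Physical Review E*, vol. 110, 064304, 2024.

[8] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Transactions on Control of Network Systems*, vol. 1, no. 1, pp. 40–52, 2014.

[9] G. Baggio and S. Zampieri, "Controllability of large-scale networks: The control energy exponents," *IEEE Transactions on Control of Network Systems*, 2023.

[10] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.
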